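\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\Rs}{\mathcal R}
\newcommand{\Hs}{\mathcal H^2}
\newcommand{\DD}{\mathbb D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A minimum-phase barrier in the learning dynamics\\ of very deep linear state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suitably initialized deep linear networks can learn in a time that does not grow with depth. We ask whether deep state space models (SSMs) can do the same. We study gradient flow on the population squared loss for $K$ single-channel linear SSM layers with skip connections, started at the identity with random diagonal state matrices, with all parameters trained. The data are stationary, with exponentially decaying memory and a positive input spectrum. At infinite depth we show that, along a sequence of times, the model converges either to zero or to an orthogonal projection of the target determined by a singular all-pass filter with finitely many atoms. At large finite depth and any latent state size, the transfer function has, with high probability, no zero in the unit disc until time $K^2/(\log K)^{15}$, measured on the time scale of the limiting dynamics. Hence no target with such a zero is learned in depth-independent time, although one wide layer learns it. In contrast, under white inputs every balanced teacher with real poles and a skip connection is learned in depth-independent time. For copying white noise at any fixed lag, with poles initialized on a ring, we find the plateau exactly: the model explains a fraction $2/e$ of the variance.
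\end{abstract}

\section{Introduction}

State space layers are used in deep stacks \cite{gu,orvieto}, but the theory of their training mostly concerns a single recurrent layer \cite{hardt,proca,bordelon,vastola}. Sm\'ekal et al.\ \cite{smekal} proposed to carry the theory of deep linear networks over to SSMs through the frequency domain. They solved a one-layer model with a fixed state matrix, wrote down the equations for $K$ layers, and left their analysis open. Later work relates depth to memory \cite{interplay} and to expressivity \cite{bao}.

A central finding for feed-forward networks is that learning time can stay bounded as the depth grows \cite{saxe}. For products of scalars started near the identity, the known obstruction is a target of the wrong sign \cite{bartlett,shamir}. We show that causality creates a further obstruction, which affects a task as simple as repeating an earlier input. We consider single-channel linear layers with skip connections, an identity initialization, and gradient flow on the population loss. In this setting we make three contributions:
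\begin{itemize}
\item We describe the long-time behavior at infinite depth, for every target and positive input spectrum with exponentially decaying memory. Unless the model collapses to zero, it approaches, along a sequence of times, the projection of the target onto the filters that start after a frequency-dependent delay (Theorem~\ref{thm:limit}).
\item We prove that at large depth $K$ the model cannot acquire a zero in the unit disc for a time almost quadratic in $K$, uniformly in the latent state size (Theorem~\ref{thm:finite}). The same number of states placed in one layer meets no such barrier (Proposition~\ref{prop:wide}).
\item We solve three families of tasks (Theorems~\ref{thm:teachers} and~\ref{thm:copy}). Balanced real-pole teachers of any order are learned from white inputs. First-order problems that do not collapse reach the best zero-free fit. Copying white noise from a ring initialization stalls at explained variance $2/e$.
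\end{itemize}

Two lines of earlier work are closest to the proofs. Large-depth limits over a bounded amount of training are known for residual networks \cite{chizat,zhanghayou}. Theorem~\ref{thm:finite}(a) is a statement of that kind, and it follows Chizat's observation that depth averages over random units as width does. Our new results concern unbounded times. Extremal problems for zero-free functions, and the atomic singular factors of their solutions, are classical \cite{beneteau}. The constant $2/e$ is the $\Hs$ case of a conjecture of Hummel, Scheinberg and Zalcman \cite{hsz}, proved for the first coefficient by Brown \cite{brown}. We show that training selects such functions, and we do not assume the conjecture. Proofs are in Appendix~\ref{app:proofs}, and further results are in Appendix~\ref{app:further}.

\section{Deep state space models in the Fourier domain}\label{sec:setup}

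\paragraph{Model.} Layer $l\in\{1,\dots,K\}$ maps a real sequence $u$ to a real sequence $y$ by
\[
x_s=A_lx_{s-1}+B_lu_s,\qquad y_s=u_s+\re(C_lx_s),
\]
where $A_l=\operatorname{diag}(a_{l1},\dots,a_{lN})$, and $B_l$, $C_l$ have complex entries $b_{lj}$, $c_{lj}$. Let $z$ be the lag operator, let $\DD$ be the open unit disc, and put $g_a(z)=1/(1-az)$. For a power series $\varphi=\sum_k\varphi_kz^k$, write $\varphi^{\rm re}=\sum_k(\re\varphi_k)z^k$. The stack has transfer function
\[
H=\prod_{l=1}^Kh_l,\qquad h_l=1+\sum_{j=1}^N(c_{lj}b_{lj}g_{a_{lj}})^{\rm re}.
\]
Its frequency response is $H(e^{\mathrm i\theta})$.

\paragraph{Data.} Let $\Hs$ be the space of power series with real square-summable coefficients, with $\ip fg=\sum_kf_kg_k$. Inputs and targets are jointly stationary. The input spectrum is $|\Phi|^2$, and $H_\star\neq0$ is the optimal causal filter. Throughout the paper we assume:
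\begin{itemize}
\item[(D)] $\Phi$ and $H_\star$ have real coefficients and are holomorphic near $\overline\DD$. The factor $\Phi$ has no zero in $\overline\DD$, and $\Phi(0)>0$.
\end{itemize}
White inputs correspond to $\Phi=1$. Up to a constant, half the mean squared error is
\[
\Ls(f)=\tfrac12\|f-R\|^2,\qquad f=\Phi H,\qquad R=\Phi H_\star .
\]
Predicting zero gives loss $\frac12\|R\|^2$.

\paragraph{Training.} Each layer starts at the identity, as in \cite{fixup}. We assume throughout:
\begin{itemize}
\item[(I)] Initially $c_{lj}=0$ and $b_{lj}=1$. The poles $a_{lj}$ are independent with law $\nu$, which is uniform either on an interval $[a_-,a_+]\subset(-1,1)$ with $a_-<a_+$, or on a ring $\rho_-\le|a|\le\rho_+$ with $0\le\rho_-<\rho_+<1$.
\end{itemize}
With the interval all parameters remain real, as in \cite{smekal}. The ring is the pole initialization of \cite{orvieto}. The real and imaginary parts of all entries of all $A_l,B_l,C_l$ form a vector $\Theta$, which follows
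\begin{equation}\label{eq:gf}
\dot\Theta=-\frac1M\nabla_\Theta\Ls,\qquad M=KN.
\end{equation}
The Gauss--Newton matrix at initialization has top eigenvalue of order $M$. Step sizes should therefore scale as $1/M$, and $t$ plays the role of the number of steps. We write $\Ls_K(t)$ for the loss along \eqref{eq:gf}, and $\Ls_0=\Ls(\Phi)$ for its initial value.

The gradients depend on the data through
\[
r_k(f)=\ip{z^kf}{R-f}\quad(k\ge0),\qquad \Rs(\varphi)=\sum_k\varphi_kr_k,\qquad Q(a)=\Rs(g_a)=\sum_kr_ka^k.
\]
In the notation of \cite{smekal}, with $\eta=|\Phi|^2$ and $\sigma=H_\star\eta$, the $r_k$ are the Fourier coefficients of $(\sigma-H\eta)\overline H$ at nonnegative lags. Causality discards the negative lags, which couples the frequencies.

\begin{proposition}\label{prop:grad}
Suppose that all poles lie in $\DD$ and that $h_l$ has no zero in $\overline\DD$. Put $Q_l(a)=\Rs(g_a/h_l)$. Each triple $(a,b,c)=(a_{lj},b_{lj},c_{lj})$ satisfies
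\begin{equation}\label{eq:motion}
M\dot c=\overline{b\,Q_l(a)},\qquad M\dot b=\overline{c\,Q_l(a)},\qquad M\dot a=\overline{cb\,Q_l'(a)}.
\end{equation}
\end{proposition}

A product of layers near the identity has no zeros in $\DD$, however far it is from the identity. This leads to the class
\[
\Zs=\{f\in\Hs:\ f\text{ has no zero in }\DD,\ f(0)>0\}.
\]
We have $R\in\Zs$ exactly when $H_\star(0)>0$ and $H_\star$ is \emph{minimum phase}, meaning that it has no zero in $\DD$.

\begin{definition}\label{def:stat}
A function $f\in\Zs$ is a \emph{stationary filter} if $f=SF$, where $S$ has real coefficients and
\[
S(z)=\exp\Big(-\sum_{j=1}^J\mu_j\frac{\zeta_j+z}{\zeta_j-z}\Big),\qquad
F(z)=\sum_{k\ge0}\ip{z^kS}{R}z^k,\qquad F(\zeta_j)=0\ \text{ for all }j.
\]
Here $J\ge0$ is finite, $\mu_j>0$, and the $\zeta_j$ are distinct points of the unit circle.
\end{definition}

The factor $S$ is all-pass, so $f$ is the orthogonal projection of $R$ onto $S\Hs$. In the warped frequency variable $s=(\zeta+z)/(\zeta-z)$, each factor of $S$ is a pure delay $e^{-\mu s}$. A stationary filter thus matches the target exactly after a delay and misses the part that comes before it.

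\begin{proposition}\label{prop:min}
The minimum $\Ls_{\min}$ of $\Ls$ over $\Zs\cup\{0\}$ is attained, and every nonzero minimizer is a stationary filter. In particular, $\Ls_{\min}>0$ if and only if $R\notin\Zs$.
\end{proposition}

\section{Learning dynamics at infinite depth}

Logarithms turn the product of layers into a sum. As $K\to\infty$, the function $\Gamma=\log H$ will be shown to obey a closed equation in the algebra $\ell^1$ of absolutely summable series:
\begin{equation}\label{eq:limit}
\dot\Gamma_j=\sum_{k\ge0}\kappa_{jk}\,r_k(\Phi e^{\Gamma}),\qquad
\kappa_{jk}=\int\re(a^j\bar a^k)\,d\nu(a),\qquad \Gamma^0=0.
\end{equation}
A superscript denotes training time, and $f^t=\Phi e^{\Gamma^t}$. The loss is not convex in $\Gamma$, and the trajectory may be unbounded. Its long-time behavior nevertheless has a rigid form.

\begin{theorem}\label{thm:limit}
Equation \eqref{eq:limit} has a unique solution for all $t\ge0$, and $\Ls(f^t)$ decreases to a limit $\Ls_\infty$. There are times $t_n\to\infty$ such that $f^{t_n}$ converges in the norm of $\Hs$ to a function $f^\infty$ that is either zero or a stationary filter. Moreover:
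\begin{enumerate}
\item[(a)] If $\Ls(f^t)<\frac12\|R\|^2$ at some time, then $f^\infty\ne0$.
\item[(b)] $\Ls_\infty=0$ if and only if $f^\infty$ is a stationary filter with $J=0$.
\item[(c)] If $f^\infty\neq0$ and $R$ is a ratio of polynomials of degree at most $d$, then $J\le d$.
\end{enumerate}
\end{theorem}

A vanishing gradient alone would not give this conclusion, because energy could be lost to ever finer oscillations in frequency. The proof also tests the gradient against the trajectory $\Gamma^t$ itself. This yields an entropy identity, which both prevents the loss of energy and confines the delay to finitely many frequencies.

\section{Learning dynamics at finite depth and any latent state size}

Below, ``with high probability'' means with probability tending to one as $K\to\infty$, uniformly in $N\ge1$, with the data and $\nu$ fixed. Put
\[
t_K=\frac{K^2}{(\log K)^{15}}.
\]

\begin{theorem}\label{thm:finite}
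Under (D) and (I), the following hold for the flow \eqref{eq:gf}.
\begin{enumerate}
\item[(a)] For all $t_0,\epsilon>0$, with high probability $\sup_{t\le t_0}\|\log H^t-\Gamma^t\|_{\ell^1}\le\epsilon$.
\item[(b)] With high probability the flow exists on $[0,t_K]$. On this interval $\Phi H^t\in\Zs$, and no pole moves by more than $(\log K)^{-6}$.
\end{enumerate}
Consequently, for each $\epsilon>0$ there is a time $t_\epsilon$, independent of $K$ and $N$, such that with high probability
\begin{equation}\label{eq:sandwich}
\Ls_{\min}\le\Ls_K(t)\le\Ls_\infty+\epsilon\qquad\text{for all }t\in[t_\epsilon,t_K].
\end{equation}
\end{theorem}

We say that a target is \emph{learned in depth-independent time} if $\Ls_\infty=0$. Any target with a zero in $\DD$ fails this, and its loss stays above a fixed positive level until $t_K$. An example is $\frac14+z^2$, which is positive on $[-1,1]$ and vanishes at no frequency.

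Energy dissipation by itself gives (b) only for times of order $K$, since one layer might do all the moving. We gain the second factor of $K$ by showing that no layer moves much faster than the average layer. Without the factor $1/M$ in \eqref{eq:gf}, the interval in \eqref{eq:sandwich} becomes $[t_\epsilon/(KN),\,K/(N\log^{15}K)]$. The speed-up by a factor $N$ found in \cite{smekal} therefore appears here as a change of clock. The loss levels in \eqref{eq:sandwich} do not depend on $N$.

We now give cases where the two bounds in \eqref{eq:sandwich} meet. The first is the balanced model $C=B^\top$ with real diagonal $A$, which is the model solved in \cite{smekal}, now used as a teacher with a skip connection.

\begin{theorem}\label{thm:teachers}
\begin{enumerate}
\item[(a)] Let the inputs be white, and let $H_\star=1+\sum_jw_jg_{\alpha_j}$ be a finite sum with $w_j\ge0$ and $\alpha_j\in(-1,1)$. Then $\Ls_\infty=0$.
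\item[(b)] Let $R=(p+qz)/(1-\alpha z)$ with $|\alpha|<1$. Suppose that $\Ls(f^t)<\frac12\|R\|^2$ at some time, which holds for example if the inputs are white and $p>\frac12$. Then $\Ls_\infty=\Ls_{\min}$. In particular, the target is learned in depth-independent time if and only if $p\ge|q|$.
\end{enumerate}
\end{theorem}

The last case is the copy task $y_s=u_{s-T}$, for which $H_\star=z^T$. The explained fraction of the variance is $1-2\Ls/\|R\|^2$.

\begin{theorem}\label{thm:copy}
Let $\nu$ be uniform on a ring. Consider the copy task in either of two settings:
\begin{enumerate}
\item[(a)] white inputs and any fixed lag $T\ge1$, with $v=2/e$;
\item[(b)] inputs $u_s=\alpha u_{s-1}+\text{white noise}$ with $0<|\alpha|<1$, and lag $T=1$, with $v=2(1+\alpha)^{-1/\alpha}$.
\end{enumerate}
For each $\epsilon>0$ there is a time $t_\epsilon$, independent of $K$ and $N$, such that with high probability the explained fraction of the variance lies in $[v-\epsilon,v]$ for all $t\in[t_\epsilon,t_K]$. In setting (a),
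\begin{equation}\label{eq:copyfilter}
f^\infty(z)=e^{-1}(1+z^T)\exp\Big(\frac{z^T}{1+z^T}\Big).
\end{equation}
\end{theorem}

Part (b) gives the effect of the input covariance: $v$ tends to $0$, $2/e$ and $1$ as $\alpha$ tends to $-1$, $0$ and $1$.

The plateau does not come from a lack of expressivity. One state with $a=\mathrm i\delta$ and $cb=-1-\mathrm i/\delta$ gives $h_l=z+O(\delta^2)$, so $T$ layers approximate $z^T$ arbitrarily well. Nor does it occur when the states are arranged in parallel.

\begin{proposition}\label{prop:wide}
Assume (D) and (I), and let $K=1$. For each $\epsilon>0$ there is a time $t_\epsilon$, independent of $N$, such that $\Ls_1(t_\epsilon)\le\epsilon$ with probability tending to one as $N\to\infty$.
\end{proposition}

Appendix~\ref{app:further} shows that a positive minimum-phase target can still fail to be learned when the inputs are strongly colored. It also proves a barrier of length $\Omega(K)$ for square multi-channel layers.

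\section{Conclusion}

For very deep single-channel linear SSMs trained from the identity, depth-independent learning requires a minimum-phase target. The dynamics lead to zero or to a delayed projection of the target, and zeros inside the disc remain out of reach for a time almost quadratic in the depth. Unlike the obstruction for scalar networks, this one cannot be seen at any single frequency.

Our results give only a lower bound on the length of the plateau. We have not proved that the model eventually leaves it. The state matrices are trained, but they provably move little before $t_K$, and we do not describe their later motion. It also remains open how the picture changes with nonlinear connections, or with more hidden channels than input channels.

\appendix

\section{Proofs}\label{app:proofs}

An integral with no measure shown is over the unit circle, with normalized arc length. Constants $C$ depend only on the data and $\nu$. Along any trajectory with nonincreasing loss,
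\begin{equation}\label{eq:rbound}
|r_k|\le\|f\|\,\|R-f\|\le C_0:=(\|R\|+\sqrt{2\Ls_0})\sqrt{2\Ls_0}.
\end{equation}

We use two standard facts \cite{duren}. The first is the canonical factorization. Every $f\in\Zs$ equals $SF$, with $F$ outer and $S$ singular inner with measure $\mu\ge0$. Both factors have real coefficients and are positive on $(-1,1)$. The function $\log f=\sum_k\gamma_kz^k$ is the integral of $(\zeta+z)/(\zeta-z)$ against $\log|f|\,d\theta/2\pi-d\mu$. Hence, if $\lambda=\lambda_0+2\sum_{k\ge1}\lambda_k\cos k\theta$ has summable coefficients,
\begin{equation}\label{eq:herglotz}
\sum_{k\ge0}\lambda_k\gamma_k=\int\lambda\log|f|-\int\lambda\,d\mu .
\end{equation}
The second is Beurling's theorem: the closed span of $\{z^kf\}_{k\ge0}$ is $S\Hs$.

Weak convergence in $\Hs$ implies locally uniform convergence in $\DD$. By Hurwitz's theorem, a weak limit of a sequence in $\Zs\cup\{0\}$ lies in $\Zs\cup\{0\}$.

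The coefficients of $R$ decay geometrically. Thus $\ip\varphi R=\sum_k\varphi_kR_k$ is defined for every $\varphi$ holomorphic in $\DD$, and is continuous under locally uniform convergence. For $f\in\Hs$, let $\lambda^f$ be the cosine series with coefficients $\lambda^f_k=\ip{z^kf}R$. These also decay geometrically, and
\begin{equation}\label{eq:pairing}
\ip{f\varphi}R=\sum_k\varphi_k\lambda^f_k .
\end{equation}

\subsection{Gradients and stationary filters}

\begin{proof}[Proof of Proposition~\ref{prop:grad}]
A variation of layer $l$ gives $\delta f=f\,\delta h_l/h_l$, so $\delta\Ls=-\Rs(\delta h_l/h_l)$. The $r_k$ and the coefficients of $1/h_l$ are real. Therefore
\[
\delta\Ls=-\re\big(bQ_l(a)\,\delta c+cQ_l(a)\,\delta b+cbQ_l'(a)\,\delta a\big),
\]
which gives \eqref{eq:motion}.
\end{proof}

\begin{lemma}\label{lem:stat}
Let $f\in\Zs$ have singular measure $\mu$. If $r_k(f)=0$ for all $k$ and $\int\lambda^fd\mu=0$, then $f$ is a stationary filter. If $R$ is a ratio of polynomials of degree at most $d$, then $J\le d$.
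\end{lemma}

\begin{proof}
By Beurling's theorem, $R-f$ is orthogonal to $S\Hs$. Hence
\[
F_k=\ip{z^kS}f=\ip{z^kS}R=\sum_jS_jR_{j+k}.
\]
These coefficients decay geometrically, so $F$ is holomorphic near $\overline\DD$. The equations $r_k=0$ also say that $\lambda^f$ and $|f|^2=|F|^2$ have the same Fourier coefficients. Thus $\int|F|^2d\mu=0$, and $\mu$ is carried by the finitely many zeros of $F$ on the circle.

In the rational case, consider the functions with the same denominator as $R$ and with numerator of degree at most $d$. This finite-dimensional space is invariant under the backward shift, so it contains $F$. Hence $F$ has at most $d$ zeros.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
A minimizing sequence is bounded, and any weak limit point of it is a minimizer. Let $f=SF$ be a nonzero minimizer. Differentiating $\Ls(fe^{sz^k})$ at $s=0$ gives $r_k(f)=0$. For $s>-1$, the function $fS^s$ lies in $\Zs$ and has the same norm as $f$. So $\ip{fS^s}R$ is maximal at $s=0$. By \eqref{eq:pairing} and \eqref{eq:herglotz}, its derivative there is $\ip{f\log S}R=-\int\lambda^fd\mu$. This vanishes, and Lemma~\ref{lem:stat} applies. The last claim follows because the minimum is attained and $R\ne0$.
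\end{proof}

\subsection{Infinite depth}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We use only that the support of $\nu$ is an infinite compact subset of $\DD$. In particular $\sum_{j,k}|\kappa_{jk}|<\infty$. The map $\Gamma\mapsto r(\Phi e^\Gamma)$ from $\ell^1$ to $\ell^\infty$ is Lipschitz on bounded sets, so \eqref{eq:limit} has a unique local solution. Along it,
\[
D(t):=-\frac d{dt}\Ls(f^t)=\sum_{j,k}r_j\kappa_{jk}r_k=\int|Q^t|^2d\nu\ge0 .
\]
By \eqref{eq:rbound}, $\dot\Gamma$ is bounded in $\ell^1$, and the solution is global.

\emph{Step 1: good times.} Since $\int_0^\infty D\le\Ls_0$, there are $t_n\to\infty$ with $t_nD(t_n)\to0$. Write $f^{(n)}=f^{t_n}$. By \eqref{eq:rbound}, the functions $Q^{t_n}$ form a normal family in $\DD$. Any limit point vanishes on the support of $\nu$, and hence identically. Therefore
\begin{equation}\label{eq:rzero}
r_k(f^{(n)})\to0\quad\text{for every }k.
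\end{equation}
Next, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:self}
|\Rs^t(\Gamma^t)|=\Big|\int_0^t\!\!\int\re\big(Q^t\overline{Q^s}\big)\,d\nu\,ds\Big|\le\sqrt{tD(t)\Ls_0},
\end{equation}
which tends to zero along $t_n$. Since $\log\Phi\in\ell^1$, dominated convergence also gives $\Rs^{t_n}(\log\Phi)\to0$. Adding the two limits yields
\begin{equation}\label{eq:entropy}
\ip{f^{(n)}\log f^{(n)}}R-\int|f^{(n)}|^2\log|f^{(n)}|\longrightarrow0 .
\end{equation}

\emph{Step 2: the weak limit.} Pass to a subsequence with $f^{(n)}\rightharpoonup f\in\Zs\cup\{0\}$, and put $\lambda=\lambda^f$. By \eqref{eq:rzero}, $\ip{z^kf^{(n)}}{f^{(n)}}\to\lambda_k$ for each $k$. If $f=0$, the case $k=0$ gives $\|f^{(n)}\|\to0$, and we take $f^\infty=0$.

Suppose that $f\in\Zs$, with singular measure $\mu$. The densities $|f^{(n)}|^2$ are even, have bounded mass, and have converging Fourier coefficients. Hence
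\[
\int\chi|f^{(n)}|^2\to\int\chi\lambda\qquad\text{for every continuous }\chi .
\]
For $\chi\ge0$, weak lower semicontinuity gives $\int\chi|f|^2\le\int\chi\lambda$. Thus $0<|f|^2\le\lambda$ almost everywhere, and $\lambda\ge0$ everywhere.

\emph{Step 3: entropy.} We have $f^{(n)}\log f^{(n)}\to f\log f$ locally uniformly. By \eqref{eq:entropy}, \eqref{eq:pairing} and \eqref{eq:herglotz},
\[
\lim_n\int|f^{(n)}|^2\log|f^{(n)}|^2=\int\lambda\log|f|^2-2\int\lambda\,d\mu .
\]
Apply $x\log x\ge x\log y+x-y$ with $x=|f^{(n)}|^2$ and $y=\lambda+\delta$, where $\delta>0$. It shows that the left side is at least $\int\lambda\log(\lambda+\delta)-\delta$. Letting $\delta\to0$, we obtain
\[
\int\lambda\log\frac\lambda{|f|^2}+2\int\lambda\,d\mu\le0 .
\]
Both integrands are nonnegative. Hence $|f|^2=\lambda$ almost everywhere, and $\int\lambda\,d\mu=0$. The first equality gives $\|f^{(n)}\|^2\to\lambda_0=\|f\|^2$, so $f^{(n)}\to f$ in norm. Then $r_k(f)=0$ by \eqref{eq:rzero}. Lemma~\ref{lem:stat} shows that $f^\infty=f$ is stationary, and proves (c).

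Finally, $\Ls_\infty=\Ls(f^\infty)$, which gives (a). If $J=0$, then $f^\infty=R$. Conversely, if $f^\infty=R$, then $f^\infty$ is holomorphic near $\overline\DD$ and has no singular factor. This gives (b).
\end{proof}

\subsection{Finite depth}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\Omega$ be the convex hull of the support of $\nu$, which is an interval or a disc. Fix $\varrho<1$ with $\Omega\subset\{|a|<\varrho\}$. Put $m=\lceil C_1\log K\rceil$, where $C_1\ge1$ is chosen so that
\begin{equation}\label{eq:tail}
C_0\sum_{k>m}\varrho^k\le K^{-2}
\end{equation}
for large $K$. For $j=1,2$, let $\Omega_j$ be the closed $jm^{-2}$-neighborhood of $\Omega$. We take $K$ large, so that $\Omega_2\subset\{|a|\le\varrho\}$. Write $a^0$ for an initial pole, and $\|P\|_M^2=M^{-1}\sum_{l,j}|P(a^0_{lj})|^2$.

\emph{Step 1: the initial poles control polynomials.} Every polynomial $P$ of degree at most $m$ satisfies
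\begin{equation}\label{eq:nik}
\sup_{\Omega_2}|P|\le Cm\|P\|_{L^2(\nu)} .
\end{equation}
For the ring, the monomials are orthogonal and $\int|a|^{2k}d\nu\ge\rho_+^{2k}/(k+1)$, so \eqref{eq:nik} follows from Cauchy--Schwarz. For the interval, rescale to $[-1,1]$. The Legendre expansion gives $\sup_{[-1,1]}|P|\le(m+1)\|P\|_{L^2(\nu)}$. Bernstein's inequality \cite{devore} states that
\[
|P(w)|\le\big|w+\sqrt{w^2-1}\big|^m\sup_{[-1,1]}|P|,
\]
with the branch of modulus at least one. Within distance $O(m^{-2})$ of the interval, the prefactor is $(1+O(1/m))^m=O(1)$. This proves \eqref{eq:nik}.

Take an $L^2(\nu)$-orthonormal basis of these polynomials. By \eqref{eq:nik}, each entry of its empirical Gram matrix is an average of $M$ independent variables bounded by $Cm^2$. By Hoeffding's inequality, all entries are within $1/(2m+2)$ of their means, except with probability at most $Cm^2\exp(-K/(Cm^6))$. On this event the Gram matrix is at least $\frac12I$, and so
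\begin{equation}\label{eq:sample}
\sup_{\Omega_2}|P|\le Cm\|P\|_M\qquad(\deg P\le m).
\end{equation}
We work on this event from now on.

\emph{Step 2: all layers see almost the same field.} Consider the largest initial time interval within $[0,t_K]$ on which every state satisfies
\begin{equation}\label{eq:boot}
N|c|\le m^{-6},\qquad|b-1|\le m^{-6},\qquad|a-a^0|\le m^{-6}.
\end{equation}
On this interval all poles and their conjugates lie in $\Omega_1$. If $\zeta$ is outside the interior of $\Omega_2$, including $\zeta=\infty$, then $|g_a(1/\zeta)|=|1+a/(\zeta-a)|\le2m^2$ for $a\in\Omega_1$. Hence
\begin{equation}\label{eq:near}
|h_l(1/\zeta)-1|\le4m^{-4}\le\tfrac12 .
\end{equation}
In particular $|h_l-1|\le\frac12$ on $\overline\DD$. Thus $\Phi H\in\Zs$, and \eqref{eq:motion} applies.

For $a\in\Omega_1$ and $|z|\le1$, we have
\[
\frac{g_a(z)}{h_l(z)}=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_2}\frac{g_\zeta(z)\,d\zeta}{(\zeta-a)\,h_l(1/\zeta)} .
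\]
Indeed, for $z\ne0$ the integrand is $O(\zeta^{-2})$ at infinity. By \eqref{eq:near}, its only pole outside the contour is $\zeta=1/z$, with residue $-g_a(z)/h_l(z)$. The case $z=0$ follows by continuity. The integral converges in $\ell^1$, so applying $\Rs$ gives
\[
Q_l(a)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_2}\frac{Q(\zeta)\,d\zeta}{(\zeta-a)\,h_l(1/\zeta)} .
\]
Put $X=\sup_{\Omega_2}|Q|$. The contour bounds a convex subset of $\DD$, so its length is at most $2\pi$. On it, $|\zeta-a|\ge m^{-2}$ and $|1/h_l(1/\zeta)-1|\le8m^{-4}$. Comparison with Cauchy's formula gives $|Q_l(a)-Q(a)|\le8m^{-2}X$. Also $|Q'|\le m^2X$ on $\Omega_1$. Hence every state satisfies
\begin{equation}\label{eq:field}
|Q_l(a)-Q(a^0)|\le9m^{-2}X,\qquad|Q_l(a)|\le2X,\qquad|Q_l'(a)|\le2m^4X .
\end{equation}

\emph{Step 3: dissipation controls the field.} Let $D=-\dot\Ls_K=M|\dot\Theta|^2$. By \eqref{eq:motion},
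\[
D\ge\frac1M\sum_{l,j}|b_{lj}|^2|Q_l(a_{lj})|^2 .
\]
Together with \eqref{eq:field}, this gives $\|Q\|_M\le2\sqrt D+9m^{-2}X$. Apply \eqref{eq:sample} to the Taylor polynomial of $Q$ of degree $m$, and bound the tail by \eqref{eq:rbound} and \eqref{eq:tail}. We obtain
\[
X\le Cm\big(\sqrt D+m^{-2}X+K^{-2}\big).
\]
For large $K$ the middle term can be absorbed, so $X\le Cm(\sqrt D+K^{-2})$.

By \eqref{eq:motion}, \eqref{eq:boot} and \eqref{eq:field}, each of $N|\dot c|$, $|\dot b|$ and $|\dot a|$ is at most $4X/K$. For $t\le t_K$, each left side in \eqref{eq:boot} is therefore at most
\[
\frac4K\int_0^tX\le\frac{Cm}K\Big(\sqrt{t\Ls_0}+\frac t{K^2}\Big)\le Cm\Big((\log K)^{-15/2}+\frac1K\Big)=o(m^{-6}).
\]
So the inequalities \eqref{eq:boot} remain strict. They define a compact set on which the loss is smooth. Hence the flow exists and satisfies \eqref{eq:boot} on all of $[0,t_K]$. No constant depends on $N$. This proves (b).

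\emph{Step 4: the limit equation.} Put $\tilde\Gamma=\log H=\sum_l\log h_l$. Its derivative is $\sum_l\dot h_l/h_l$, where by \eqref{eq:motion}
\[
M\dot h_l=\sum_j\Big((|b|^2+|c|^2)\overline{Q_l(a)}\,g_a+|cb|^2\,\overline{Q_l'(a)}\,\partial_ag_a\Big)^{\rm re}.
\]
By \eqref{eq:rbound}, $X\le C$. By \eqref{eq:boot}, both $\|h_l-1\|_{\ell^1}$ and $\|g_a-g_{a^0}\|_{\ell^1}$ are $O(m^{-6})$. Using \eqref{eq:field}, we obtain, in $\ell^1$,
\[
\frac{d\tilde\Gamma}{dt}=\frac1M\sum_{l,j}\Big(\overline{Q(a^0_{lj})}\,g_{a^0_{lj}}\Big)^{\rm re}+O(m^{-2})=\kappa^Mr(\Phi e^{\tilde\Gamma})+O(m^{-2}).
\]
Here $\kappa^M$ is defined as $\kappa$ is, with the empirical law of the initial poles in place of $\nu$. It satisfies
\[
\mathbb E\sum_{j,k}|\kappa^M_{jk}-\kappa_{jk}|\le M^{-1/2}\sum_{j,k}\varrho^{j+k}.
\]
By \eqref{eq:rbound}, both $\Gamma$ and $\tilde\Gamma$ stay in a ball of radius $Ct_0$ for $t\le t_0$. On this ball $\Gamma\mapsto r(\Phi e^\Gamma)$ is Lipschitz. Markov's and Gr\"onwall's inequalities now give (a).

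For \eqref{eq:sandwich}, choose $t_\epsilon$ with $\Ls(f^{t_\epsilon})<\Ls_\infty+\epsilon/2$. The upper bound follows from (a) and monotonicity of the loss. The lower bound follows from (b).
\end{proof}

\subsection{The solved tasks}

\begin{proof}[Proof of Theorem~\ref{thm:teachers}]
For white inputs, $2\Ls_0=\|R\|^2+1-2R(0)$. So $\Ls_0<\frac12\|R\|^2$ whenever $R(0)>\frac12$. In both parts, Theorem~\ref{thm:limit}(a) therefore shows that $f^\infty$ is stationary.

(a) Since $\ip{z^kS}{g_\alpha}=\alpha^kS(\alpha)$, any stationary filter has
\[
F=S(0)+\sum_jw_jS(\alpha_j)g_{\alpha_j}.
\]
We have $S>0$ on $(-1,1)$ and $\re g_{\alpha_j}>0$ on the circle. So $F$ has no zero on the circle. Hence $J=0$ and $\Ls_\infty=0$.

(b) We show that there is at most one stationary filter. Put $x=(S(\alpha)/S(0)-1)/\alpha$, read as $S'(0)/S(0)$ when $\alpha=0$. From $R_0=p$ and $R_k=(q+\alpha p)\alpha^{k-1}$ for $k\geq1$, we compute
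\begin{equation}\label{eq:firstF}
F(z)=S(0)\,\frac{p+(q+\alpha p)x+qz}{1-\alpha z}.
\end{equation}
Suppose that $J>0$. Then $F$ has a zero on the circle, so $q\ne0$. Replacing $z$ by $-z$ if necessary, assume $q>0$. Since $F(0)>0$, this zero is $-1$. Thus, for some number $\mu>0$,
\[
S(z)=\exp\Big(-\mu\frac{1-z}{1+z}\Big),\qquad 1+\alpha x=\exp\Big(\frac{2\alpha\mu}{1+\alpha}\Big),
\]
with $x=2\mu$ when $\alpha=0$. The condition $F(-1)=0$ becomes
\begin{equation}\label{eq:firstx}
\frac pq=\frac{1-x}{1+\alpha x}.
\end{equation}
As $\mu$ increases from $0$, $x$ increases strictly from $0$, and the right side of \eqref{eq:firstx} decreases strictly from $1$. So at most one $\mu>0$ is possible, and only if $p<q$. But $p<q$ implies $R\notin\Zs$, which excludes a stationary filter with $J=0$. This proves uniqueness.

By hypothesis $\Ls_{\min}<\frac12\|R\|^2$. A minimizer in Proposition~\ref{prop:min} is therefore stationary, and it must equal $f^\infty$. Finally, $R\in\Zs$ if and only if $p\ge|q|$.
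\end{proof}

The copy task can start with a larger loss than the zero predictor, so collapse has to be excluded separately.

\begin{lemma}\label{lem:nocollapse}
Let $\nu$ be rotation invariant, with infinite compact support in $\DD$. Let $\Phi=g_\alpha$ and $R=zg_\alpha$, where $-1<\alpha<1$. Then $\Ls(f^t)<\frac12\|R\|^2$ at some time.
\end{lemma}

\begin{proof}
Here $\kappa$ is diagonal, with $\kappa_{00}=1$ and $\kappa_{11}>0$. Along the flow, put $E=\|f\|^2$, $P=\ip fR$ and $f_0=f(0)>0$. Then
\[
r_0=P-E,\qquad|r_1-f(\alpha)|\le E,\qquad f(\alpha)=f_0+\alpha P,\qquad\frac d{dt}\log f_0=P-E .
\]
Suppose that the claim fails, so that $Z=(E-2P)/f_0\ge0$ for all $t$. Since $E-2P=2\Ls-\|R\|^2$,
\[
f_0\dot Z=-2\sum_k\kappa_{kk}r_k^2+(E-2P)(E-P)\le-E(E-P)-2\kappa_{11}r_1^2\le-\tfrac12E^2-2\kappa_{11}r_1^2 .
\]
Thus $Z$ never exceeds its initial value $Z_0=(1-2\alpha)/(1-\alpha^2)$, and
\[
-\tfrac12Z_0f_0\le P\le\tfrac12E.
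\]
If $\alpha\ge0$, then $\alpha Z_0\le1$, so $f(\alpha)\ge f_0/2$. If $\alpha<0$, then $f(\alpha)\ge f_0-E/2$. In both cases $f_0\le2f(\alpha)+E\le2|r_1|+3E$.

It follows that, for some constant $c_1>0$,
\[
-\dot Z\ge c_1\frac{(E+f_0)^2}{f_0}\ge c_1(E+f_0).
\]
Hence $\int_0^\infty(E+f_0)\,dt<\infty$. But $\frac d{dt}\log f_0\ge-\frac12Z_0f_0-E$ then keeps $f_0$ bounded away from zero. This contradicts the integrability of $f_0$.
\end{proof}

For $T>1$ we need a local form of the Hummel--Scheinberg--Zalcman inequality. Let $f\in\Zs$ with $\log f=\sum_k\gamma_kz^k$, and let $\lambda\ge0$ be a cosine polynomial with $\lambda_0=1$. Jensen's inequality and \eqref{eq:herglotz} give
\begin{equation}\label{eq:jensen}
\log\|f\|^2\ge\int\lambda\log\frac{|f|^2}\lambda\ge2\sum_{k\ge0}\lambda_k\gamma_k-\int\lambda\log\lambda .
\end{equation}

\begin{lemma}\label{lem:local}
Fix $T\ge2$, and put $\xi(f)=(\gamma_1,\dots,\gamma_{T-1},\gamma_T-2)$. There is $\delta>0$ such that every $f\in\Zs$ with $|\xi(f)|\le\delta$ satisfies
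\[
\frac{f_T^2}{\|f\|^2}\le\frac2e\,e^{-|\xi(f)|^2/8}.
\]
\end{lemma}

\begin{proof}
For $1\le j<T$, put $\gamma^\pm_j=(\gamma_j\pm\gamma_{T-j})/2$. Expanding the exponential gives
\[
f_T=e^{\gamma_0}\Big(\gamma_T+\tfrac12\big(|\gamma^+|^2-|\gamma^-|^2\big)+O(|\xi|^3)\Big).
\]
Therefore
\begin{equation}\label{eq:coef}
\log f_T^2=2\gamma_0+2\log2+(\gamma_T-2)-\tfrac14(\gamma_T-2)^2+\tfrac12\big(|\gamma^+|^2-|\gamma^-|^2\big)+O(|\xi|^3).
\end{equation}

Let $p=\sum_{j=1}^{T-1}p_jz^j$ have small real coefficients with $p_j=p_{T-j}$. Choose
\[
\lambda=\frac{|1+z^T+p|^2}{2+\|p\|^2}.
\]
Then $\lambda_0=1$, $\lambda_j=p_j+O(\|p\|^2)$ for $1\le j<T$, and $\lambda_T=\frac12-\frac14\|p\|^2+O(\|p\|^4)$.

To expand the entropy, note that $U=e^{-\mathrm iT\theta/2}(1+z^T)$ and $V=e^{-\mathrm iT\theta/2}p$ are real for $z=e^{\mathrm i\theta}$. Taylor's formula for $x^2\log x^2$ gives
\[
\int(U+V)^2\log(U+V)^2=\int U^2\log U^2+2\int UV(1+\log U^2)+\int V^2(3+\log U^2)+o(\|p\|^2).
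\]
The error estimate follows from the integral form of the remainder, because $\log|1+z^T+p|$ depends continuously on $p$ in $L^1$, as one sees by factoring the polynomial.

The function $\log U^2=2\cos T\theta-\cos2T\theta+\cdots$ has mean zero, and all its frequencies are multiples of $T$. No frequency of $UV$ is a multiple of $T$, and all frequencies of $V^2$ are smaller than $T$ in modulus. The three integrals on the right therefore equal $2$, $0$ and $3\|p\|^2$. Hence
\begin{equation}\label{eq:ent}
\int\lambda\log\lambda=\frac{2+3\|p\|^2}{2+\|p\|^2}-\log(2+\|p\|^2)+o(\|p\|^2)=1-\log2+\tfrac12\|p\|^2+o(\|p\|^2).
\end{equation}
Take $p_j=\frac23\gamma_j^+$. Then \eqref{eq:jensen} gives
\begin{align*}
\log\|f\|^2&\ge2\gamma_0+\gamma_T-1+\log2+2\sum_jp_j\gamma_j^+-\tfrac32\|p\|^2+o(|\xi|^2)\\
&=2\gamma_0+\gamma_T-1+\log2+\tfrac23|\gamma^+|^2+o(|\xi|^2).
\end{align*}
Subtracting this from \eqref{eq:coef}, we find
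\[
\log\frac{f_T^2}{\|f\|^2}\le\log\frac2e-\tfrac14(\gamma_T-2)^2-\tfrac16|\gamma^+|^2-\tfrac12|\gamma^-|^2+o(|\xi|^2).
\]
All error terms depend only on $\xi$, and $|\xi|^2=(\gamma_T-2)^2+|\gamma^+|^2+|\gamma^-|^2$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copy}]
First let $T=1$, allowing $\alpha=0$. Rescaling the input only rescales time, so we take $\Phi=g_\alpha$ and $R=zg_\alpha$. By Lemma~\ref{lem:nocollapse}, Theorem~\ref{thm:teachers}(b) applies with $p=0$ and $q=1$. Since $R\notin\Zs$, we have $J=1$, and \eqref{eq:firstx} gives $x=1$. Thus
\[
\mu=\frac{(1+\alpha)\log(1+\alpha)}{2\alpha},\qquad F=e^{-\mu}\frac{1+z}{1-\alpha z},
\]
with $\mu=\frac12$ when $\alpha=0$. As $f^\infty$ is a projection of $R$, it explains the fraction
\[
\frac{\|F\|^2}{\|R\|^2}=2(1+\alpha)e^{-2\mu}=v .
\]
Since $\Ls_\infty=\Ls_{\min}$, the claim for $T=1$ follows from \eqref{eq:sandwich}.

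Now let $T\ge2$, with white inputs. If $f$ is a function of $z^T$, then $r_k(f)=0$ unless $T$ divides $k$. Since $\kappa$ is diagonal, the solution of \eqref{eq:limit} remains a function of $w=z^T$. In the variable $w$ it solves the lag-one problem, with $\nu$ replaced by its image under $a\mapsto a^T$. This law is rotation invariant and has infinite compact support, which is all that the infinite-depth arguments used. This proves \eqref{eq:copyfilter}. In particular $\xi(f^\infty)=0$.

The finite-depth flow does not have this symmetry, so we use Lemma~\ref{lem:local}. The explained fraction is
\[
V(f)=2f_T-\|f\|^2\le f_T^2/\|f\|^2 .
\]
Choose $t_\epsilon$ among the times $t_n$ so that $f=f^{t_\epsilon}$ satisfies
\[
|\xi(f)|<\delta,\qquad V(f)>\max\Big\{\frac2e-\epsilon,\ \frac2e\,e^{-\delta^2/8}\Big\}.
\]
By Theorem~\ref{thm:finite}(a), the same holds for $\Phi H^{t_\epsilon}$ with high probability. By Theorem~\ref{thm:finite}(b), the trajectory stays in $\Zs$ until $t_K$. Along it, $\xi$ is continuous and $V$ is nondecreasing. Lemma~\ref{lem:local} therefore prevents $|\xi|$ from reaching $\delta$, and then gives $V\le2/e$ throughout $[t_\epsilon,t_K]$.
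\end{proof}

\section{Further analysis of the barrier}\label{app:further}

We first show that one wide layer has no barrier.

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
Put $\tilde r_k=\ip{z^k\Phi}{R-f}$ and $\tilde Q(a)=\sum_k\tilde r_ka^k$. For $K=1$, equations \eqref{eq:motion} hold with $\tilde Q$ in place of $Q_l$, whether or not $H$ has zeros. The $\tilde r_k$ are uniformly bounded, so $\tilde Q$ and $\tilde Q'$ are bounded on $|a|\le\varrho$. On any bounded time interval it follows that $c=O(1/N)$, and that $b-1$ and $a-a^0$ are $O(1/N^2)$. As in Step 4 of the proof of Theorem~\ref{thm:finite}, $H$ converges in probability, uniformly on that interval, to the solution of $\dot H=\kappa\tilde r$ with $H^0=1$.

For this limiting flow, the arguments for \eqref{eq:rzero} and \eqref{eq:self} give times along which every $\tilde r_k\to0$ and $\sum_k\tilde r_k(H-1)_k\to0$. Since $H_\star\in\ell^1$, along these times
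\[
\|R-f\|^2=\sum_k\tilde r_k(H_\star-1)_k-\sum_k\tilde r_k(H-1)_k\longrightarrow0 .
\]
Take $t_\epsilon$ to be one of these times at which the limiting loss is below $\epsilon/2$.
\end{proof}

Next, the necessary condition $R\in\Zs$ is not sufficient for every input spectrum.

\begin{proposition}
There are data satisfying (D), with $H_\star$ zero-free on $\overline\DD$ and $H_\star(0)>0$, for which $\Ls_\infty\ge128$. For these data, with high probability $\Ls_K(t)\ge128$ for all $t\le t_K$.
\end{proposition}

\begin{proof}
Take $R=(8-z)^2$, $\Phi=64e^{32z}/\|e^{32z}\|^2$ and $H_\star=R/\Phi$. For $f\in\Zs$,
\[
\ip fR=e^{\gamma_0}\big(64-16\gamma_1+\tfrac12\gamma_1^2+\gamma_2\big).
\]
Initially $\gamma_1=32$, and $\|R\|^2-2\Ls_0=64^2/\|e^{32z}\|^2\ge64^2e^{-64}$.

Suppose that $f\in\Zs$ has $\gamma_1=16$, so that $\ip fR=e^{\gamma_0}(\gamma_2-64)$. Use \eqref{eq:jensen} with $\lambda=1+\cos2\theta$, for which $\int\lambda\log\lambda=1-\log2$ by \eqref{eq:ent}. This gives $\|f\|^2\ge\frac2ee^{2\gamma_0+\gamma_2}$. Hence
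\[
\|R\|^2-2\Ls(f)\le\frac{\ip fR_+^2}{\|f\|^2}\le\frac e2(\gamma_2-64)_+^2e^{-\gamma_2}<e^{-64}.
\]
So a continuous path in $\Zs$ that starts at $\Phi$ and has nonincreasing loss keeps $\gamma_1>16$. Along it $f_1>0$, whereas $R_1=-16$, and so $\Ls\ge128$. This applies to the limiting flow and, by Theorem~\ref{thm:finite}(b), to the finite-depth flow up to $t_K$.
\end{proof}

Finally, a shorter barrier persists when the layers do not commute.

\begin{proposition}
Let the input, the output and every layer have $d$ channels, with $h_l=I+(C_l(I-zA_l)^{-1}B_l)^{\rm re}$ and $H=h_K\cdots h_1$. Train by \eqref{eq:gf} on the white-input loss $\frac12\sum_k\|H_k-H_{\star,k}\|_F^2$. Initially let $C_l=0$, let the rows of $B_l$ have norm at most one, and let all poles have modulus at most $\rho<1$. Suppose that $H_\star$ has entries in $\Hs$, and that $\det H_\star$ has a zero in $\DD$ but does not vanish identically. Then there are $c_1,c_2>0$, independent of $K$ and $N$, such that the loss is at least $c_1$ for all $t\le c_2K$.
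\end{proposition}

\begin{proof}
For $t\le c_2K$, Cauchy--Schwarz gives
\[
|\Theta^t-\Theta^0|^2\le t\Ls_0/M\le c_2\Ls_0/N .
\]
For small $c_2$, all poles therefore have modulus at most $(1+\rho)/2$, while $\|B_l\|\le2\sqrt N$ and $\|C_l\|\le\sqrt{c_2\Ls_0/N}$. On $\overline\DD$ this gives
\[
\|h_l-I\|\le\frac{4\sqrt{c_2\Ls_0}}{1-\rho}<1,
\]
so $\det H$ has no zero in $\DD$. If filters with this property came arbitrarily close to $H_\star$, their determinants would converge locally uniformly to $\det H_\star$. This contradicts Hurwitz's theorem.
\end{proof}

\end{document}
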